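# Square First, Embed Later: Separating Superposed, Dependent Manifolds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data often reflect several latent processes, each with its own low-dimensional geometry. Feature partitioning separates them when every feature belongs to one process. We show that sufficiently nonlinear features need not admit any partition. Every feature may be a sum of functions of $K$ latent variables, which may be dependent and may all interact with a shared variable. Kernel ridge regression with the entrywise square of the Gram matrix, followed by eigendecompositions, determines $K$ and splits every sample into its shared and private components. For noisy random Matérn features, the numbers of samples, features and operations are polynomial in $K$ and the inverse accuracy. The exponents are absolute constants, although the intrinsic dimension of the data grows linearly in $K$. Without the shared interaction, recovery also survives an unknown well-conditioned linear mixing.

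## 1 Introduction

Embedding methods such as tSNE and Diffusion Maps start from a graph of nearby samples. When many processes act at once, there are no nearby samples. If the data are a sum of $K$ independent orthogonal components of norm at most $K^{-1/2}$, Hoeffding's inequality puts all squared distances among $N$ samples within $O(\sqrt{\log N/K})$ of their mean. Close neighbors appear only when $N$ is exponential in $K$.

Peterfreund et al. (2025) address such data by partitioning the features and learning one graph per group. In their model, each group is a Gaussian random projection of a private variable and a shared variable, all independent. For two groups, they show that the minimizers of a regularized objective approach the true partition, in the limit of infinitely many features and samples and vanishing bandwidth.

Their work leaves three questions:

- Can the processes be separated without the sample size required by their product?
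- Can this be done by a provably efficient algorithm?
- Must the features come in groups at all? A gene may respond to both the cell cycle and differentiation. Even a rotation removes the groups, and Peterfreund et al. use rotated data as their null model.

We answer all three under a richness condition on the features. Theorem 2 recovers $K$ and every component of every sample from inner products alone, for dependent latent variables. Theorem 3 allows an unknown linear mixing. Theorem 4 verifies the assumptions for noisy random features with an arbitrary pattern of overlap, with bounds polynomial in $K$.

The method uses multiplication in place of neighborhoods. A product of two functions of the same process is again a function of that process, so rich features express it linearly. A product of functions of different processes is an interaction, which additive features cannot express. A regression detects this difference.

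**Related work.** The closest method is that of Zhang et al. (2021), who factor a product manifold by finding multiplicative relations among its Laplacian eigenvectors. Pfau et al. (2020) use parallel transport of tangent spaces. Both start from a neighborhood graph of the whole manifold. Alternating diffusion (Lederman & Talmon, 2018) extracts a shared variable when the views are given. Chen et al. (2026) and Kim & Zhou (2026) give guarantees for recovering which observed features belong to which latent structure.

Lachapelle et al. (2023) prove that additive decoders identify dependent latent blocks, assuming an exact solution of the population reconstruction problem. Support conditions give further identifiability results without independence (Tatli & Erdogan, 2021; Ahuja et al., 2023). These works do not provide polynomial-time recovery. Independent component analysis does (Goyal et al., 2014), for linear mixtures of independent sources. Additive mixtures of manifolds also serve as models of neural representations (Fel et al., 2026). We know of no earlier polynomial guarantee for separating such nonlinear, dependent, multidimensional components.

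Several ingredients are borrowed. Linearizing quadratic relations among sources underlies the methods of van der Veen & Paulraj (1996), De Lathauwer et al. (2007) and Kueng & Tropp (2021). There the form of the relations is known, whereas here it is learned. Splitting a matrix algebra with a random element is standard (Murota et al., 2010). Lemma 1 is a conditional version of the analysis-of-variance bound of Stone (1994).

## 2 Our Approach

### 2.1 Data setup

Let $K\ge2$. Let $\mathcal M_0,\dots,\mathcal M_K$ be compact metric spaces, such as manifolds or finite sets. They carry probability measures $\mu_0,\dots,\mu_K$ of full support, with product $\mu$. The latent samples $x_1,\dots,x_N$ are drawn independently from a law $P$ on $\prod_k\mathcal M_k$ whose zeroth marginal is $\mu_0$. The coordinate $x^{(0)}$ is *shared* and the others are *private*. The signal is

$$\Phi(x)=\Phi_0(x^{(0)})+\sum_{k=1}^K\Phi_k(x^{(0)},x^{(k)}),\qquad \|\Phi(x)\|\le1. \tag{1}$$

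The maps $\Phi_k$ are continuous and take values in mutually orthogonal closed subspaces $\mathcal H_k$ of a separable Hilbert space. The private components are centered: $\int\Phi_k(x^{(0)},t)\,d\mu_k(t)=0$ for $k\ge1$.

We observe vectors $z_i$ with $\|z_i-\Phi(x_i)\|\le\zeta\le1$, where the errors may be adversarial. Only their inner products are used. The subspaces, the maps, the measures and $K$ are unknown.

For $1\le k,l\le K$, let $\mathcal Q_{k,l}$ consist of the functions $\langle\Phi,Q\Phi\rangle+\langle w,\Phi\rangle$ in which the symmetric operator $Q$ and the vector $w$ are supported on $\mathcal H_0+\mathcal H_k+\mathcal H_l$ and satisfy $\|Q\|,\|w\|\le1$. We assume the following for some $B\ge2$ and all $k\ge1$.

- **(A1) Nondegenerate dependence.** The conditional law of $x^{(k)}$ given all other latent variables is at least $\mu_k/B$.
- **(A2) Visibility.** $\langle\Phi_k(x),\Phi_k(x')\rangle\ge1/B$ whenever $x^{(k)}=x'^{(k)}$.
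- **(A3) Richness.** Every function in $\mathcal Q_{k,k}$ is a uniform limit of affine functions $\langle w,\Phi\rangle+w_0$.

Assumption (A1) permits strong correlations of every order. Assumption (A2) gives $\|\Phi_k\|^2\ge1/B$, and hence $K\le B$. Assumption (A3) holds whenever the kernel of $\Phi_0+\Phi_k$ is universal on $\mathcal M_0\times\mathcal M_k$.

We write $\|\cdot\|_\mu$ and $\|\cdot\|_P$ for $L^2$ norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

**Proposition 1.** *Under (A3), there is a function $\Lambda:(0,1]\to[1,\infty)$ such that for every $\eta\in(0,1]$,*

$$\|g\|_\infty\le\eta+\Lambda(\eta)\|g\|_\mu\qquad\text{for all }g\in\mathcal Q_{k,l}, \tag{2}$$

*and every $g\in\mathcal Q_{k,k}$ admits $w,w_0$ with*

$$\|g-\langle w,\Phi\rangle-w_0\|_\infty\le\eta,\qquad \|w\|^2+w_0^2\le\Lambda(\eta)^2. \tag{3}$$

We say that the model has *order* $p\ge1$ if one can take $\Lambda(\eta)=(B/\eta)^p$. The random features of Section 3.3 have order one.

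### 2.2 Splitting the square of a sample

Consider the operators $Q$ for which $\langle\Phi,Q\Phi\rangle$ is a limit of affine functions of $\Phi$. By (A3), these include all operators supported on a single $\mathcal H_0+\mathcal H_k$. By (A1), as we will show, they are all orthogonal to $\Phi_k(x)\otimes\Phi_l(x)$ for distinct $k,l\ge1$. Projecting $\Phi(x)\otimes\Phi(x)$ away from them should therefore leave exactly

$$S(x)=\sum_{k,l\ge1,\ k\ne l}\Phi_k(x)\otimes\Phi_l(x). \tag{4}$$

The range of $S(x)$ is the span of the $K$ private components of this one sample. We estimate the projection by least squares.

**Problem 1.** *Let $\lambda,\rho>0$. Given a symmetric Hilbert–Schmidt operator $T$, minimize $\|Q-T\|_F^2+R(Q)/\lambda$ over symmetric $Q$, where*

$$R(Q)=\min_{w,w_0}\Big\{\frac1N\sum_{i=1}^N\big(\langle z_i,Qz_i\rangle-\langle w,z_i\rangle-w_0\big)^2+\rho\,(\|w\|^2+w_0^2)\Big\}.$$

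Denote the minimizer by $\mathcal PT$, and call $\mathcal CT=T-\mathcal PT$ the *cross part* of $T$.

**Proposition 2.** *The maps $\mathcal P$ and $\mathcal C$ are self-adjoint linear contractions. If $G$ is the Gram matrix of the $z_i$ and $\circ$ is the entrywise product, then $\mathcal CT=\sum_i c_i\,z_i\otimes z_i$, where*

$$c=\Big(G\circ G+\tfrac\lambda\rho(G+\mathbf 1\mathbf 1^T)+N\lambda I\Big)^{-1}\big(\langle z_i,Tz_i\rangle\big)_{i=1}^N. \tag{5}$$

Algorithm 1 in Appendix A uses these maps three times. It first finds the span of each sample's private components. It then splits that span into $K$ lines, and finally matches the lines across samples.

## 3 Analysis

### 3.1 Recovering the components

Write $u\odot v=(u\otimes v+v\otimes u)/2$ and $e_k(x)=\Phi_k(x)/\|\Phi_k(x)\|$. For $\delta\in(0,1)$, set

$$\eta_1=\frac{\delta}{2B},\qquad \sqrt\lambda=\frac{\delta}{2B^2\Lambda(\eta_1)},\qquad \eta_2=\frac{\delta\sqrt\lambda}{2},\qquad \sqrt\rho=\frac{\eta_2}{\Lambda(\eta_2)}. \tag{6}$$

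**Theorem 1.** *Assume (A1)–(A3) and $6N^{-1/4}+28\zeta\le\rho$. With probability at least $1-e^{-\sqrt N/2}$, both of the following hold.*

*(a) $\|\mathcal C(u\odot v)\|_F\le\delta$ for all $k\ge1$ and all unit vectors $u,v\in\mathcal H_0+\mathcal H_k$.*

*(b) $\|\mathcal P(e_k(x)\odot e_l(x))\|_F\le\delta$ for all distinct $k,l\ge1$ and all $x\in\prod_m\mathcal M_m$.*

Part (b) covers the whole product space, even when the sample is far too small to fill it. This leads to our main result.

**Theorem 2.** *Assume (A1)–(A3) and let $\varepsilon\in(0,1)$. There are $N_0$ and $\zeta_0>0$, depending only on $B,\Lambda,\varepsilon$, with the following property. If $N\ge N_0$ and $\zeta\le\zeta_0$, then with probability at least $1-e^{-\sqrt N/2}$, Algorithm 1 returns $K$ and vectors satisfying*

$$\max_{1\le i\le N}\ \max_{0\le k\le K}\|\hat\Phi_{i,k}-\Phi_k(x_i)\|\le\varepsilon,$$

*after a single relabeling of the private components. On this event, it takes $O(N^4)$ expected operations given $G$. For a model of order $p$, both $N_0$ and $1/\zeta_0$ are at most $(B/\varepsilon)^{Cp^2}$, where $C$ is an absolute constant.*

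In particular, all pairwise distances within each component are recovered to within $2\varepsilon$. Each component can then be passed to any embedding method.

### 3.2 Unknown linear mixing

Orthogonality of the observed components can be dropped when they do not interact with a shared variable. A shared variable that enters additively, as in Peterfreund et al. (2025), can be treated as one more private variable.

**Theorem 3.** *Assume (A1)–(A3), with $\mathcal M_0$ a single point and $\mathcal H_0=\{0\}$. Suppose that $\|z_i-A\Phi(x_i)\|\le\zeta$ for an unknown linear map $A$ with $B^{-1}I\preceq A^*A\preceq I$.*

*For every $\varepsilon\in(0,1)$, there are $N_0$ and $\zeta_0>0$, depending only on $B,\Lambda,\varepsilon$, such that the following holds when $N\ge N_0$ and $\zeta\le\zeta_0$. With probability at least $1-e^{-\sqrt N/2}$, one semidefinite program of size polynomial in $N$, followed by Algorithm 1, recovers $K$ and every $A\Phi_k(x_i)$ to within $\varepsilon$, up to a single relabeling. For a model of order $p$, both $N_0$ and $1/\zeta_0$ are at most $(B/\varepsilon)^{C(p)}$.*

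### 3.3 Random features and noise

We now describe a generative model in which richness and approximate orthogonality are automatic. Let the $\mathcal M_k$ be closed connected Riemannian manifolds from a fixed finite list, with $\dim(\mathcal M_0\times\mathcal M_k)\le d$. Only $\mathcal M_0$ may be a point. For $k\ge1$, let $\mu_k$ be the normalized volume.

Fix $s\ge2d+2$. Let the $f_{jk}$ be independent Matérn fields on $\mathcal M_0\times\mathcal M_k$ (Borovitskiy et al., 2020). These are centered Gaussian fields with covariance operator proportional to $(1+\Delta)^{-s}$, where $\Delta\succeq0$ is the Laplace–Beltrami operator. We scale them to have maximal variance one. The data $y_i\in\mathbb R^D$ are

$$(y_i)_j=\sum_{k=1}^K a_{jk}\,f_{jk}(x_i^{(0)},x_i^{(k)})+\sigma_{ij}\,\xi_{ij}, \tag{7}$$

where the $\xi_{ij}$ are independent standard Gaussians. The fields, the noise and the latent samples are mutually independent. The loadings $|a_{jk}|\le1$ and noise levels $\sigma_{ij}\ge0$ are deterministic and unknown.

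For a known $b\ge K$, we assume:

- $\beta_k:=D^{-1}\sum_ja_{jk}^2\ge1/b$ and $\sigma_{ij}\le b$;
- (A1) holds with constant $b$;
- $x^{(0)}$ has density at least $1/b$ with respect to normalized volume.

Let $\bar f_{jk}$ be the $\mu_k$-average of $f_{jk}$ over its private variable. The components of the data are

$$(y_i^{(0)})_j=\sum_k a_{jk}\bar f_{jk}(x_i),\qquad (y_i^{(k)})_j=a_{jk}(f_{jk}-\bar f_{jk})(x_i)\quad(k\ge1).$$

**Theorem 4.** *There are an absolute constant $C$ and a constant $C_0$, depending only on $s$ and the list of manifolds, with the following property. Let $\varepsilon\in(0,1)$, $N\ge C_0(b/\varepsilon)^C$ and $D\ge N^5$. With probability at least $1-1/N$, principal component analysis followed by Algorithm 1 returns $K$ and vectors satisfying*

$$\max_{i,k}\ \frac1D\|\hat y_i^{(k)}-y_i^{(k)}\|^2\le\varepsilon^2,$$

*up to a single relabeling, in $O(N^2D+N^4)$ expected operations.*

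*If the $a_{jk}$ are the indicators of a partition of the features, the output also determines that partition, up to an expected fraction $C_0(K\varepsilon^2)^{1/3}+1/N$ of the features.*

With bounded noise and density constants, both balanced partitions and fully overlapping loadings have $b=O(K)$. All costs are then polynomial in $K$, while the intrinsic dimension of the data is at least $K$.

## 4 Discussion

Some assumption on dependence is unavoidable, since two identical latent variables cannot be told apart from one. Nor can (A3) simply be deleted. Three independent unit circles in $\mathbb R^6$ can be grouped into two factors in three ways, and after scaling each grouping satisfies (A1) and (A2).

Richness is also the main limitation. Peterfreund et al. allow manifolds embedded in a fixed low dimension, which need not satisfy (A3), so our results do not contain theirs. Finite-dimensional data are covered when they lie within $\zeta_0$ of a rich model, as they do after the denoising step of Theorem 4.

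Our exponents are large and have not been optimized, and we report no experiments. Optimal rates remain open, as does unknown linear mixing in the presence of a nonadditive shared variable.

## A The Algorithm

**Algorithm 1** Separate the components of the data

**Input:** $z_1,\dots,z_N$, the bounds $B$ and $\Lambda$, and the accuracy $\varepsilon$.

Set $\delta=10^{-5}\varepsilon B^{-8}$ and $\gamma=10^{-2}B^{-5}$. Construct $\mathcal P$ and $\mathcal C$ from Eqs. 5 and 6.

1. For each $i$, let $\hat V_i$ be the span of the eigenvectors of $\mathcal C(z_i\otimes z_i)$ whose eigenvalues exceed $1/(2B)$ in absolute value. Set $K=\dim\hat V_1$.
2. For each $i$, draw a uniform unit vector $v\in\hat V_i$ and compute the $K$ largest eigenvalues of $\mathcal P(v\otimes v)$. Repeat until they are all at least $\gamma$ and are pairwise at least $\gamma$ apart. Keep their unit eigenvectors.
3. Number the vectors of the first sample arbitrarily as $\hat e_{1,1},\dots,\hat e_{1,K}$. Give each vector $\hat e$ of sample $i$ the label $k$ that minimizes $\|\mathcal C(\hat e_{1,k}\odot\hat e)\|_F$, and call it $\hat e_{i,k}$.

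**Output:** $K$, the vectors $\hat\Phi_{i,k}=\langle z_i,\hat e_{i,k}\rangle\hat e_{i,k}$ for $k\ge1$, and $\hat\Phi_{i,0}=z_i-\sum_{k\ge1}\hat\Phi_{i,k}$.

**Computational complexity.** All computations take place in the span of the $z_i$. We use real arithmetic and charge $O(N^3)$ for an eigendecomposition. On the event of Theorem 2, Step 2 needs at most two draws per sample in expectation. Steps 1 and 2 therefore cost $O(N^4)$. Step 3 evaluates $NK^2\le N^2$ norms. Each costs $O(N^2)$, by Eq. 5 and the identity $\|\mathcal CT\|_F^2=c^T(G\circ G)c$.

## B Proofs

*Proofs overview.* Appendix B.1 proves the propositions of Section 2. The remaining arguments proceed as follows.

1. **Lemma 1** shows that a nearly affine quadratic has uniformly small cross terms.
2. **Lemma 2** compares empirical and population moments on a single event.
3. **Theorems 1 and 2** follow on that event, by regression and eigenvector perturbation.
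4. **Theorem 3** is reduced to Theorem 2 by fitting an ellipsoid.
5. **Lemmas 3 and 4** justify denoising and verify the assumptions for Matérn fields. They yield **Theorem 4**.

We twice use the following inequality for positive semidefinite matrices (Bhatia, 1997, Theorem X.1.1):

$$\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}. \tag{8}$$

The ambient Hilbert space may be enlarged whenever convenient, since this does not affect the algorithm.

### B.1 Proofs of Section 2

*Proof of Proposition 1.* Every $g\in\mathcal Q_{k,l}$ satisfies $|g|\le2$ and $|g(x)-g(x')|\le3\|\Phi(x)-\Phi(x')\|$. Hence $|g|\ge\|g\|_\infty-\eta$ on a ball whose radius does not depend on $g$. By compactness and full support, such balls have $\mu$-measure at least some $m>0$. This gives Eq. 2 with constant $m^{-1/2}$.

By the Arzelà–Ascoli theorem, each $\mathcal Q_{k,k}$ contains a finite $\eta/2$-net in the uniform norm. Approximating its members to within $\eta/2$ by (A3) gives Eq. 3. □

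*Proof of Proposition 2.* Define $\mathcal SQ=(\langle z_i,Qz_i\rangle)_i$, so that $\mathcal S\mathcal S^*=G\circ G$. Solving the inner ridge regression gives

$$\frac{R(Q)}\lambda=\langle\mathcal SQ,W\mathcal SQ\rangle,\qquad W=\frac\rho\lambda\,(G+\mathbf 1\mathbf 1^T+N\rho I)^{-1}.$$

Thus $\mathcal P=(I+\mathcal S^*W\mathcal S)^{-1}$ lies between $0$ and $I$. The Woodbury identity gives $\mathcal C=\mathcal S^*(W^{-1}+\mathcal S\mathcal S^*)^{-1}\mathcal S$, which is Eq. 5. □

### B.2 Proofs of Section 3.1

**Lemma 1.** *Let $Q$ be bounded and symmetric, and let $g=\langle\Phi,Q\Phi\rangle-\langle w,\Phi\rangle-w_0$. For distinct $k,l\ge1$, the function $q_{kl}=\langle\Phi_k,Q\Phi_l\rangle$ satisfies*

$$\|q_{kl}\|_\mu\le\frac B2\|g\|_P,\qquad \|q_{kl}\|_\infty\le\eta\|Q\|+B\Lambda(\eta)\|g\|_P.$$

*Proof.* Condition on all latent variables except $x^{(k)}$ and $x^{(l)}$. Averaging (A1) shows that $x^{(l)}$ has conditional law at least $\mu_l/B$. Applying (A1) to $x^{(k)}$ then shows that the pair has conditional law at least $B^{-2}\mu_k\times\mu_l$.

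As a function of this pair,

$$g=2q_{kl}+h_1(x^{(k)})+h_2(x^{(l)})$$

for some $h_1,h_2$. By centering, $q_{kl}$ integrates to zero in each of the two variables. It is therefore orthogonal to $h_1+h_2$ in $L^2(\mu_k\times\mu_l)$. So the conditional mean of $g^2$ is at least $4B^{-2}\iint q_{kl}^2\,d\mu_k\,d\mu_l$.

This bound depends only on $x^{(0)}$, whose law is $\mu_0$. Averaging proves the first claim. The second follows from Eq. 2, since $q_{kl}/\|Q\|\in\mathcal Q_{k,l}$ when $Q\ne0$. □

Put $\psi(z)=(z\otimes z,z,1)$. Let $\mathcal E$ be the event that the empirical and population second-moment operators of $\psi(\Phi(x))$ differ by at most $6N^{-1/4}$ in Hilbert–Schmidt norm.

**Lemma 2.** *The event $\mathcal E$ has probability at least $1-e^{-\sqrt N/2}$. On $\mathcal E$, every function $g(z)=\langle z,Qz\rangle-\langle w,z\rangle-w_0$ satisfies*

$$\Big|\frac1N\sum_i g(z_i)^2-\|g\circ\Phi\|_P^2\Big|\le(6N^{-1/4}+28\zeta)\big(\|Q\|_F^2+\|w\|^2+w_0^2\big).$$

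*Proof.* The operators $\psi(\Phi(x_i))^{\otimes2}$ are independent and have Hilbert–Schmidt norm at most $3$. The deviation defining $\mathcal E$ therefore has mean at most $3/\sqrt N$. Replacing one sample changes it by at most $6/N$. McDiarmid's inequality, with excess $3N^{-1/4}$, gives the probability bound.

Next, $\|\psi(z_i)-\psi(\Phi(x_i))\|\le4\zeta$, and the two vectors have norms at most $5$ and $2$. Replacing $\Phi(x_i)$ by $z_i$ thus changes the empirical operator by at most $28\zeta$. The claim follows because $g(z)=\langle(Q,-w,-w_0),\psi(z)\rangle$. □

*Proof of Theorem 1.* Work on $\mathcal E$, and note that $\rho\le\lambda$.

(a) Let $T=u\odot v$. Then $\|T\|_F\le1$ and $\langle\Phi,T\Phi\rangle\in\mathcal Q_{k,k}$. Take its affine approximation from Eq. 3 at accuracy $\eta_2$. Lemma 2 gives

$$R(T)\le\eta_2^2+\rho\big(1+\Lambda(\eta_2)^2\big)+\rho\Lambda(\eta_2)^2\le4\eta_2^2.$$

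Comparing the minimizer of Problem 1 with the choice $Q=T$ yields $\|\mathcal CT\|_F^2\le R(T)/\lambda\le\delta^2$.

(b) Let $T=e_k(x)\odot e_l(x)$ and $Q=\mathcal PT$. The normal equation of Problem 1 gives

$$\alpha^2:=\|Q\|_F^2+R(Q)/\lambda=\langle Q,T\rangle.$$

Choose $w,w_0$ attaining $R(Q)$, and define $g$ as in Lemma 1. By Lemma 2,

$$\|g\|_P^2\le R(Q)+\rho\|Q\|_F^2\le\lambda\alpha^2.$$

Now (A2) and Lemma 1 give

$$\alpha^2=\frac{q_{kl}(x)}{\|\Phi_k(x)\|\,\|\Phi_l(x)\|}\le B\big(\eta_1+B\Lambda(\eta_1)\sqrt\lambda\big)\alpha=\delta\alpha.$$

Hence $\|Q\|_F\le\alpha\le\delta$. □

*Proof of Theorem 2.* Use the parameters of Algorithm 1, and take $N_0=(12/\rho)^4$ and $\zeta_0=\rho/56$. For a model of order $p$, Eq. 6 gives $1/\rho\le(B/\varepsilon)^{O(p^2)}$, as required.

Work on $\mathcal E$, where Theorem 1 holds. Fix a sample $i$ and write $a_k=\|\Phi_k(x_i)\|$ and $e_k=e_k(x_i)$, with $e_0=0$ if $a_0=0$. Let $V=\operatorname{span}(e_1,\dots,e_K)$. Let $\Pi$ and $\hat\Pi$ be the orthogonal projectors onto $V$ and $\hat V_i$.

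*Step 1: the span.* We have

$$\Phi(x_i)^{\otimes2}=\sum_{k,l=0}^Ka_ka_l\,e_k\odot e_l,\qquad \Big(\sum_ka_k\Big)^2\le K+1\le2B.$$

Also, $\|z_i^{\otimes2}-\Phi(x_i)^{\otimes2}\|_F\le3\zeta\le\delta$. Applying Theorem 1 to each term shows that $\hat S=\mathcal C(z_i\otimes z_i)$ satisfies $\|\hat S-S(x_i)\|_F\le3B\delta$.

The operator $S(x_i)$ is supported on $V$. In the basis $e_1,\dots,e_K$, its matrix is

$$\operatorname{diag}(a_1,\dots,a_K)\,(\mathbf 1\mathbf 1^T-I)\,\operatorname{diag}(a_1,\dots,a_K).$$

The middle factor has eigenvalues $K-1$ and $-1$. Since $K\ge2$, all $K$ singular values of this matrix are at least $\min_{k\ge1}a_k^2\ge1/B$. As $3B\delta<1/(2B)$, Weyl's inequality gives $\dim\hat V_i=K$.

The inverse of $\hat S$ on $\hat V_i$ has norm at most $2B$, and $(I-\Pi)\hat S=(I-\Pi)(\hat S-S(x_i))$. Therefore

$$\|(I-\Pi)\hat\Pi\|\le6B^2\delta. \tag{9}$$

*Step 2: the lines.* Let $v\in\hat V_i$ be a unit vector. Replacing $v$ by $\Pi v$ changes $v\otimes v$ by at most $12B^2\delta$. Expanding $\Pi v$ in the $e_k$ and using Theorem 1, we obtain

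$$\Big\|\mathcal P(v\otimes v)-\sum_{k=1}^K\langle v,e_k\rangle^2\,e_k\otimes e_k\Big\|_F\le13B^2\delta\le\frac\gamma4. \tag{10}$$

Call the diagonal operator in this formula $T_v$. Suppose the draw is accepted, and let $(\theta,\hat e)$ be one of the retained eigenpairs. By Weyl's inequality, $\theta$ is at least $3\gamma/4$ away from every eigenvalue of $T_v$ except one simple eigenvalue, belonging to some $e_k$. Different retained pairs give different $k$.

Since $\|(T_v-\theta)\hat e\|\le13B^2\delta$, the sine of the angle between $\hat e$ and $e_k$ is at most

$$\delta':=18B^2\delta/\gamma=0.018\,\varepsilon/B.$$

Thus $\|\hat e^{\otimes2}-e_k^{\otimes2}\|\le\delta'$, and $\|\hat e-e_k\|\le2\delta'$ after a choice of sign.

We next bound the probability of rejection. By Eq. 9, matching the principal vectors of $\hat V_i$ and $V$ defines an isometry that moves unit vectors by at most $9B^2\delta$. The image $u$ of $v$ is uniform on the sphere of $V$. By Eq. 10, the computed eigenvalues lie within $31B^2\delta\le\gamma/2$ of the sorted numbers $u_k^2$, where $u_k=\langle u,e_k\rangle$.

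Rejection therefore forces one of the $K^2$ linear forms $u_k$ or $(u_k\pm u_l)/\sqrt2$ to have absolute value at most $\sqrt{2\gamma}$. A coordinate of a uniform unit vector in $\mathbb R^K$ lies in $[-t,t]$ with probability at most $t\sqrt K$. So rejection has probability at most $K^{5/2}\sqrt{2\gamma}<1/2$.

*Step 3: the labels.* Let $T=e_k(x_1)\odot e_l(x_i)$. If $k=l$, Theorem 1(a) gives $\|\mathcal CT\|_F\le\delta$.

If $k\ne l$, let $x'$ be $x_1$ with its $l$th private variable replaced by $x_i^{(l)}$. Put $T'=e_k(x')\odot e_l(x')$. Since $e_k(x')=e_k(x_1)$, (A2) gives

$$\langle T,T'\rangle=\tfrac12\langle e_l(x_i),e_l(x')\rangle\ge\frac1{2B}.$$

Self-adjointness and Theorem 1(b), applied at $x'$, yield

$$\|\mathcal CT\|_F\ge\langle T,\mathcal CT'\rangle\ge\frac1{2B}-\delta.$$

Using the estimated vectors changes these norms by at most $4\delta'$. Since $\delta+4\delta'<1/(4B)$, every label is correct.

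Each private component now has error at most $\zeta+\delta'$. The shared component has error at most $\zeta+K(\zeta+\delta')\le\varepsilon$. □

### B.3 Proof of Section 3.2

*Proof of Theorem 3.* We construct a change of metric after which Theorem 2 applies.

Put $\varepsilon'=\varepsilon/(2\sqrt B)$. Let $N_0'$ and $\zeta_0'$ be the thresholds of Theorem 2 for the parameters $(B^3,B\Lambda,\varepsilon')$. Write $t(h)=h/\Lambda(h)$, and set

$$\theta=\min\Big\{\frac{\varepsilon'}5,\frac{\zeta_0'}{10B}\Big\},\qquad \eta=\frac{\theta^2t(\theta)^2}{7B^{5/2}},\qquad L=\sqrt B\,\Lambda(\eta).$$

We require

$$N\ge N_0',\qquad 6N^{-1/4}\big(t(\eta)^{-2}+L^2\big)\le\eta^2,\qquad \zeta\le\min\Big\{\frac{\zeta_0'}2,\frac{\eta}{3+L}\Big\}.$$

For a model of order $p$, these requirements are polynomial in $B/\varepsilon$. Work on $\mathcal E$.

*Step 1: fitting an ellipsoid.* On the span of the $z_i$, find a symmetric $M$ and coefficients $w,w_0$ such that

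$$B^{-1}I\preceq M\preceq I,\qquad \|w\|^2+w_0^2\le L^2,\qquad \frac1N\sum_i\big(\langle z_i,Mz_i\rangle-\langle w,z_i\rangle-w_0\big)^2\le9\eta^2. \tag{11}$$

This is a semidefinite program. We extend its solution $M$ by the identity outside the span.

To check feasibility, take $B^{-1}(AA^*)^{-1}$ on the range of $A$ and the identity on its complement. Its quadratic form at $A\Phi$ equals $B^{-1}\sum_k\|\Phi_k\|^2$. By Eq. 3 and $K\le B$, this function is within $\eta$ of an affine function of $A\Phi$ with coefficient norm at most $L$. Passing from $A\Phi(x_i)$ to $z_i$ changes each residual by at most $(3+L)\zeta\le\eta$. Compression to the span preserves the residuals and the constraints. So Eq. 11 is feasible, even with $4\eta^2$ in place of $9\eta^2$.

For any solution, put $J=M^{1/2}A$ and $H=J^*J$, so that $B^{-2}I\preceq H\preceq I$. The function

$$g=\langle\Phi,H\Phi\rangle-\langle A^*w,\Phi\rangle-w_0$$

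has root mean square at most $4\eta$ on the latent samples.

*Step 2: bounding the cross blocks.* Let $\Sigma_k=\int\Phi_k\otimes\Phi_k\,d\mu_k$. For $h\in(0,1]$, let $\Pi_h$ be the sum over $k$ of the spectral projectors of $\Sigma_k$ for eigenvalues above $t(h)^2$. Its rank is at most $t(h)^{-2}$, because $\sum_k\operatorname{tr}\Sigma_k\le1$.

A unit vector $u\in\mathcal H_k$ with $\Pi_hu=0$ satisfies $\|\langle u,\Phi_k\rangle\|_\mu\le t(h)$. Eq. 2 therefore gives

$$\|(I-\Pi_h)\Phi_k(x)\|\le2h\qquad\text{for all }x. \tag{12}$$

Replacing $H$ by $\Pi_\eta H\Pi_\eta$ changes $g$ uniformly by at most $4\eta\sqrt B$. The new operator has Hilbert–Schmidt norm at most $1/t(\eta)$. Apply Lemma 2 to it at the exact points $\Phi(x_i)$, and then undo the replacement. We obtain

$$\|g\|_P\le4\eta+8\eta\sqrt B+\eta\le13\eta\sqrt B.$$

Let $H_{kl}$ denote the blocks of $H$. Since there is no shared variable, Lemma 1 gives, for $k\ne l$,

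$$\|\Sigma_k^{1/2}H_{kl}\Sigma_l^{1/2}\|_F=\|\langle\Phi_k,H\Phi_l\rangle\|_\mu\le7B^{3/2}\eta.$$

Let $U$ be the range of $\Pi_\theta$. Let $H_U$ be the compression of $H$ to $U$, and let $H_D$ be the block-diagonal part of $H_U$. Then

$$\|H_U-H_D\|\le\frac{7KB^{3/2}\eta}{t(\theta)^2}\le\theta^2.$$

*Step 3: an exactly orthogonal model.* Write $J|_U=OH_U^{1/2}$ with $O$ an isometry. Define $J'=OH_D^{1/2}$ on $U$. On the complement of $U$ in $\bigoplus_k\mathcal H_k$, let $J'$ be an isometry into new orthogonal directions.

Then $J'^*J'$ is block diagonal and lies between $B^{-2}I$ and $I$. In particular, the spaces $J'\mathcal H_k$ are mutually orthogonal. Eqs. 8 and 12 give $\|(J-J')\Phi_k(x)\|\le5\theta$. With $\Phi'=J'\Phi$, it follows that

$$\|M^{1/2}z_i-\Phi'(x_i)\|\le\zeta+5B\theta\le\zeta_0'.$$

The model $\Phi'$ satisfies (A1) and (A2) with constant $B^3$. Its classes $\mathcal Q_{k,l}$ are contained in those of $\Phi$. An affine function of $\Phi$ is an affine function of $\Phi'$ with coefficient norm at most $B$ times larger. So Eqs. 2 and 3 hold for $\Phi'$ with $B\Lambda$.

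The map $J'$ depends on the sample. However, $\psi(\Phi')$ is the image of $\psi(\Phi)$ under a linear contraction, so $\mathcal E$ implies the corresponding moment bound for $\Phi'$. The proof of Theorem 2 uses no other property of the latent sample.

Algorithm 1, applied to the vectors $M^{1/2}z_i$, therefore recovers each $J\Phi_k(x_i)$ to within $\varepsilon'+5\theta\le\varepsilon/\sqrt B$. Multiplying by $M^{-1/2}$ completes the proof. □

### B.4 Proofs of Section 3.3

**Lemma 3.** *For $\theta\in(0,1)$, put*

$$\eta=\frac{\theta}{8B\Lambda(\theta/4)},\qquad \omega(\theta)=\frac{\eta}{\sqrt B\,\Lambda(\eta)}.$$

*If $\|u\|\le1$ and $f=\langle u,\Phi\rangle$ satisfies $\|f\|_P\le\omega(\theta)$, then $\|f\|_\infty\le\theta$.*

*Proof.* Write $f_k=\langle u,\Phi_k\rangle$. For $k\ge1$, condition on all variables except $x^{(k)}$. Centering and (A1) give $\|f_k\|_\mu\le\sqrt B\|f\|_P$, so Eq. 2 gives $\|f_k\|_\infty\le2\eta$.

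Consequently $\|f_0\|_\mu=\|f_0\|_P\le\eta+2K\eta\le3B\eta$. Applying Eq. 2 at accuracy $\theta/4$ gives $\|f_0\|_\infty\le5\theta/8$. The private terms add at most $2B\eta\le\theta/4$. □

From now on, $c_1$ and $C_1$ denote positive constants that depend only on $s$ and the list of manifolds, and that may change from line to line.

Expand the $k$th Matérn field in products of Laplace–Beltrami eigenfunctions of $\mathcal M_0$ and $\mathcal M_k$. This gives a feature map $\Psi_k$ into $\ell^2$ with $\|\Psi_k\|\le1$, whose linear functionals form the Sobolev space $H^s(\mathcal M_0\times\mathcal M_k)$. Split $\Psi_k=\bar\Psi_k+\Psi_k^\circ$ orthogonally, where $\bar\Psi_k$ collects the terms that are constant on $\mathcal M_k$. Place the $\Psi_k$ in mutually orthogonal spaces and define

$$\Phi_0=\sum_{k=1}^K\sqrt{\beta_k/b}\;\bar\Psi_k,\qquad \Phi_k=\sqrt{\beta_k/b}\;\Psi_k^\circ.$$

**Lemma 4.** *This model has the form of Eq. 1, satisfies (A1)–(A3), and has order one with $B=C_1b^2$.*

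*Proof.* Orthogonality and centering hold by construction, and $\|\Phi\|^2\le K/b\le1$. Condition (A1) is assumed.

For (A2), let $(\lambda_m,\varphi_m)_{m\ge1}$ be the nonconstant eigenpairs of $\mathcal M_k$. Up to a positive factor,

$$\langle\Psi_k^\circ(u,t),\Psi_k^\circ(u',t)\rangle=\sum_{m\ge1}\varphi_m(t)^2\int_0^\infty\tau^{s-1}e^{-\tau(1+\lambda_m)}h_\tau(u,u')\,d\tau,$$

where $h_\tau$ is the heat kernel of $\mathcal M_0$. This kernel is strictly positive because $\mathcal M_0$ is connected. Moreover, some $\varphi_m(t)$ is nonzero, since otherwise every smooth function would equal its mean at $t$. The inner product is thus positive and continuous, so it is at least $c_1$. As $\beta_k/b\ge b^{-2}$, (A2) follows.

Let $r=\lceil s/2\rceil$. Then $r\ge d$, $s-r\le r$ and $r<s-d/2$. By Sobolev embedding into $C^{r,\alpha}$ for some $\alpha>0$, each $\Psi_k$ is a Hilbert-valued $C^r$ map. Since $\sum_k\beta_k/b\le1$, the derivatives of $\Phi_0$ are bounded independently of $K$. Hence every $g\in\mathcal Q_{k,l}$ has $C^r$ norm at most $C_1$, on a manifold of dimension at most $2d$.

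Mollify $g$ in a finite atlas at scale $h\le1$, using a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,r-1$ vanish. The result $g_h$ obeys the standard estimates

$$\|g-g_h\|_\infty\le C_1h^r,\qquad \|g_h\|_\infty\le C_1h^{-d}\|g\|_{L^2(\mathrm{vol})},\qquad \|g_h\|_{H^s}\le C_1h^{r-s}.$$

Choose $h$ so that the first bound equals $\eta$. Then both $h^{-d}$ and $h^{r-s}$ are at most $C_1/\eta$.

Since $\|g\|_{L^2(\mathrm{vol})}\le\sqrt b\,\|g\|_\mu$ for normalized volume, the first two estimates give Eq. 2 with constant $C_1\sqrt b/\eta$. If $k=l$, the third estimate expresses $g_h$ as a linear functional of $\Psi_k$ with norm at most $C_1/\eta$. It is then a linear functional of $\Phi$ with norm at most $C_1b/\eta$. This gives Eq. 3 and (A3). □

*Proof of Theorem 4.* Apply Theorem 2 to the model of Lemma 4, with accuracy $\varepsilon/(2\sqrt b)$, and let $\zeta_0$ be its error threshold. Put $\tau=\omega(\zeta_0/2)/2$. The model has order one, so $N_0$, $1/\zeta_0$ and $1/\tau$ are at most $C_1(b/\varepsilon)^{O(1)}$, with an absolute exponent. Every lower bound on $N$ below has this form as well.

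*Step 1: comparison with the ideal model.* Divide the vectors $y_i^{(k)}$ and the $N$ noise vectors by $\sqrt{bD}$, and condition on the latent samples. The expected Gram matrix of these $N(K+2)$ vectors is that of the $\Phi_k(x_i)$ together with vectors $n_i$. Here $\|n_i\|\le b$, and the $n_i$ are orthogonal to one another and to every $\mathcal H_k$.

Each Gram entry is an average of $D$ independent variables of subexponential norm $O(b)$. Since $D\ge N^5$, Bernstein's inequality shows that it deviates by more than $N^{-2}(K+2)^{-3}$ with probability at most $2e^{-c_1N/b^8}$. By a union bound, with probability at least $1-1/(2N)$ the two Gram matrices differ by at most $N^{-1}(K+2)^{-2}$ in operator norm.

By polar decomposition and Eq. 8, an isometric copy of the ideal family lies within $N^{-1/2}/(K+2)$ of the actual family, vector by vector. Extend this isometry to all the $\mathcal H_k$. Then

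$$u_i:=\frac{y_i}{\sqrt{bD}}=\Phi(x_i)+n_i+r_i,\qquad \|r_i\|\le N^{-1/2}.$$

The event $\mathcal E$ does not depend on the choice of isometry. Both events hold together with probability at least $1-1/N$.

*Step 2: denoising.* Let $\Pi$ be the spectral projector of $\hat\Sigma=N^{-1}\sum_iu_i\otimes u_i$ for eigenvalues above $\tau^2$, and set $z_i=\Pi u_i$. By orthogonality of the noise vectors,

$$\tau\|\Pi n_i\|\le\langle n_i,\hat\Sigma n_i\rangle^{1/2}\le\frac{b^2+b}{\sqrt N}.$$

Let $v$ be a unit vector with $\Pi v=0$. By Bessel's inequality, $\langle v,\Phi\rangle$ has empirical root mean square at most $\tau+(b+1)/\sqrt N$. Lemma 2 then gives

$$\|\langle v,\Phi\rangle\|_P\le\tau+\frac{b+1}{\sqrt N}+\sqrt6\,N^{-1/8}\le2\tau.$$

Lemma 3 yields $\|(I-\Pi)\Phi(x_i)\|\le\zeta_0/2$. Therefore

$$\|z_i-\Phi(x_i)\|\le\frac{\zeta_0}2+\frac{b^2+b}{\tau\sqrt N}+\frac1{\sqrt N}\le\zeta_0.$$

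Theorem 2 now applies. Set $\hat y_i^{(k)}=\sqrt{bD}\,\hat\Phi_{i,k}$. These vectors lie in $\mathbb R^D$ and satisfy

$$D^{-1/2}\|\hat y_i^{(k)}-y_i^{(k)}\|\le\frac\varepsilon2+\sqrt{\frac bN}\le\varepsilon.$$

Forming the Gram matrix costs $O(N^2D)$. The outputs lie in the range of $\Pi$, whose dimension is at most $(b+2)^2/\tau^2\le N/K$. Writing them in the original coordinates therefore also costs $O(N^2D)$.

*Step 3: the partition.* Suppose that the loadings are the indicators of a partition. Assign feature $j$ to the $k\ge1$ that maximizes $|(\hat y_1^{(k)})_j|$. Exactly one of its true private entries is not identically zero. That entry is a centered Gaussian with conditional variance at least $c_1$, by the proof of Lemma 4.

For any $t>0$, a mistake requires either that this entry have absolute value at most $2t$, or that one of the $K$ estimated entries have error above $t$. The first has probability at most $C_1t$. On the success event, the second occurs for at most a fraction $K\varepsilon^2/t^2$ of the features. Taking $t=(K\varepsilon^2)^{1/3}$ and adding the failure probability proves the claim. □
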